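# Sharp Dimension-Free Convergence of Burer-Monteiro Tensor Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal third-order tensor can be decomposed by repeatedly subtracting a local minimizer of the factored rank-one approximation problem. We ask how fast this procedure converges when the tensor is arbitrary. Count each step by the fraction of the best possible decrease that it achieves, and let $\Theta$ be the total count. We prove that the error is at most $(1+3\Theta/8)^{-1/4}$ times the nuclear norm of the input, for every dimension and rank. This improves on the exponent $0.182\ldots$ supplied by the theory of matching pursuit, which moreover requires a global minimizer at each step. We also prove that the exponent $1/4$ is optimal: local minimizers can turn a tensor of small nuclear norm into one that needs almost $n^2$ further steps, however those are chosen. For nonsymmetric tensors of order $d$, the optimal exponent is $1/(2d-2)$.

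## 1 Introduction

Low-rank tensor approximation is a basic tool in signal processing, machine learning and scientific computing. One of the simplest ways to compute it is deflation, which fits one rank-one term, subtracts it, and starts again. For a symmetric tensor $T\in\mathbb R^{n\times n\times n}$, each step is the Burer-Monteiro problem with a single column:

$$
\operatorname*{minimize}_{w\in\mathbb R^n}\ g_T(w)=\|w\otimes w\otimes w-T\|_F^2. \tag{1}
$$

Solving (1) globally is NP-hard (Hillar and Lim 2013), so in practice one subtracts whatever a local search returns.

### 1.1 Deflation Without Orthogonality

Li and Li (2022) showed that if $T$ has orthogonal factors, then every nonzero second-order stationary point of (1) is one of them. Their Algorithm 1 subtracts such points one at a time, and so recovers the decomposition. (We read its update as an orthogonal projection, which at a stationary point $w$ subtracts $w^{\otimes3}$.)

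The algorithm can be run on any symmetric input $T^\star$. In general it does not terminate, and a step can increase the rank (Stegeman and Comon 2010). A poor local minimizer therefore has two possible costs. It makes little progress, and it may leave a residual that is harder than the input. We ask: *after accounting for the progress made by each step, how slowly can the algorithm converge?*

### 1.2 Related Work

**Successive Rank-One Approximation.** Deflation is stable near orthogonal tensors (Mu, Hsu, and Goldfarb 2015). Horobeț and Turatti (2023) and Ribot et al. (2024) study the special tensors on which it terminates. With global minimizers it always converges (Falcó and Nouy 2011), at a linear rate that deteriorates with the dimension (Qi 2011; Ribot et al. 2024, Proposition 2.6).

**Greedy Approximation.** Deflation by global minimizers is matching pursuit over the dictionary of rank-one tensors. For any dictionary, the error after $k$ steps is $O(k^{-\alpha})$ times the atomic norm of the input, which here is the nuclear norm. DeVore and Temlyakov (1996) obtained $\alpha=1/6$, and Sil'nichenko (2004) obtained $\alpha=0.182\ldots$. Klusowski and Siegel (2023) proved the latter optimal for general dictionaries. It is the best dimension-free exponent for third-order tensors that we have found in the literature.

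The general theory is weaker for suboptimal steps. If each step attains a fraction $\theta$ of the best correlation, the exponent of Temlyakov (2000) is $\theta/(4+2\theta)$, which vanishes with $\theta$. For varying fractions, $\sum_j\theta_j^2=\infty$ does not even imply convergence (Livshitz and Temlyakov 2001). Algorithms that refit all earlier coefficients achieve the exponent $1/2$ (Temlyakov 2000), but deflation does no refitting.

### 1.3 Main Contributions and Organization

We show that the convergence exponent of deflation, measured against $\sum_j\theta_j^2$, is exactly $1/4$. The upper bound is short and uses only first-order stationarity. It also gives the rate $k^{-1/4}$ for local search from an explicit starting point. The lower bound is the main part of the work, and it uses nondegenerate local minimizers.

The lower bound draws on Kerdock's mutually unbiased bases (Calderbank et al. 1997), the self-balancing walk of Alweiss, Liu, and Sawhney (2021), and a chaining argument in the style of Rudelson and Vershynin (2008). Its nonsymmetric version starts from the Latin hypercube tensors of Ribot et al. (2024).

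**Organization.** Section 2 proves the upper bound. Section 3 proves its optimality from four key lemmas and states the result for higher orders. Section 4 concludes. The appendices contain the remaining proofs.

## 2 Dimension-Free Convergence

Write $|x|$ for the Euclidean norm. Contracting a symmetric tensor $T$ gives a matrix $T(x)$, a vector $T(x,y)$ and a scalar $T(x,y,z)$. The spectral norm $\|T\|$ is the maximum of $T(x,y,z)$ over unit vectors. By a theorem of Banach (1938), it is attained with $x=y=z$. The nuclear norm $\|T\|_*$ is the least value of $\sum_i|x_i||y_i||z_i|$ over decompositions $T=\sum_i x_i\otimes y_i\otimes z_i$. The unfolding $T_{(1)}\in\mathbb R^{n\times n^2}$ satisfies $\|T_{(1)}\|_*\le\|T\|_*$.

For $\lambda>0$ and $|u|=1$, the point $\lambda^{1/3}u$ is stationary for $g_T$ exactly when

$$
T(u,u)=\lambda u. \tag{2}
$$

There $g_T=\|T\|_F^2-\lambda^2$ and $\nabla^2g_T=6\lambda^{1/3}(\lambda I+4\lambda uu^\top-2T(u))$. With $P_u=I-uu^\top$, the Hessian is therefore positive definite whenever

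$$
\|T\|_u\doteq\|P_uT(u)P_u\|<\lambda/2. \tag{3}
$$

The global minimizers are the stationary points with $\lambda=\|T\|$.

**Definition 1.** A *run* from $T_0=T^\star$ is a sequence $T_j=T_{j-1}-\lambda_ju_j^{\otimes3}$ in which $(\lambda_j,u_j)$ satisfies (2) for $T_{j-1}$. The *quality* of step $j$ is $\theta_j=\lambda_j/\|T_{j-1}\|$. The *effective length* of the run is $\Theta_k=\sum_{j\le k}\theta_j^2$.

Thus $\theta_j^2$ is the fraction of the best possible decrease achieved at step $j$, and a global minimizer counts as one full step. Steps at the stationary point zero change nothing and are ignored.

### 2.1 Main Results

**Theorem 1.** *Every run from a symmetric tensor $T^\star$ satisfies*

$$
\|T_k\|_F\le\Big(1+\frac38\Theta_k\Big)^{-1/4}\|T^\star_{(1)}\|_*\le\Big(1+\frac38\Theta_k\Big)^{-1/4}\|T^\star\|_*.
$$

The rate $k^{-1/4}$ does not require global optimization. Given a residual $T\ne0$, let $e_1,\dots,e_n$ be the left singular vectors of $T_{(1)}$, in order of decreasing singular value, and put

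$$
\beta(T)=\max_{i,j}|T(e_i,e_j)|\le\|T\|.
$$

For a maximizing pair let $z=T(e_i,e_j)/\beta(T)$. Normalize the nonzero vectors among $\pm e_i\pm e_j\pm z$, and let $v$ be the one with the largest $T(v,v,v)$. Define the starting point $w_0(T)=T(v,v,v)^{1/3}v$.

**Corollary 1** (Convergence with local search). *Suppose that each step uses a stationary point whose objective value is at most that of $w_0(T_{j-1})$. Then $\|T_k\|_F\le(1+k/54)^{-1/4}\|T^\star\|_*$.*

### 2.2 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Normalize $\|T^\star_{(1)}\|_*=1$ and let $A_j=(T_j)_{(1)}$. We have $A_j=A_{j-1}-\lambda_ju_j(u_j\otimes u_j)^\top$, and (2) reads $A_{j-1}(u_j\otimes u_j)=\lambda_ju_j$. As in matrix deflation, it follows that

$$
A_jA_j^\top=A_{j-1}A_{j-1}^\top-\lambda_j^2u_ju_j^\top. \tag{4}
$$

Hence no singular value of the unfolding ever increases.

Let $T\neq0$ be a residual, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T_{(1)}$, and let $a=\|T\|_F^2$. Then $\sum_i\sigma_i\le1$ and $a\le1$. For every integer $D\ge1$,

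$$
\sum_{i>D}\sigma_i^2\le\frac1D\Big(\sum_{i\le D}\sigma_i\Big)\Big(\sum_{i>D}\sigma_i\Big)\le\frac1{4D}.
$$

Since $\sum_j|T(e_i,e_j)|^2=\sigma_i^2$, separating the pairs with $i,j\le D$ gives

$$
a=\sum_{i,j}|T(e_i,e_j)|^2\le D^2\beta(T)^2+\frac1{2D}. \tag{5}
$$

Take $D=\lceil1/a\rceil$ and $x=Da\in[1,2]$. Then

$$
\|T\|^2\ge\beta(T)^2\ge\frac{2x-1}{2x^3}\,a^3\ge\frac3{16}a^3. \tag{6}
$$

So $a_j=\|T_j\|_F^2$ obeys $a_j\le a_{j-1}(1-\frac3{16}\theta_j^2a_{j-1}^2)$. Unless $a_j=0$, this implies $a_j^{-2}\ge a_{j-1}^{-2}+\frac38\theta_j^2$. Sum over $j$ and use $a_0\le1$. ∎

*Proof of Corollary 1.* By polarization, $6T(e_i,e_j,z)$ is the average of $s_1s_2s_3T(v_s,v_s,v_s)$ over signs $s\in\{\pm1\}^3$, where $v_s=s_1e_i+s_2e_j+s_3z$. As $|v_s|\le3$, we get $T(v,v,v)\ge\frac29\beta(T)$. Also $g_T(w_0)=\|T\|_F^2-T(v,v,v)^2$, so $\lambda_j\ge\frac29\beta(T_{j-1})$. By (6), each step increases $a_j^{-2}$ by at least $\frac38\cdot\frac4{81}=\frac1{54}$. ∎

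## 3 Optimality of the Exponent

On an orthogonal input, local minimizers delete factors. Then $\|T_k\|\ge\|T_k\|_F^2/\|T^\star\|_*$, and the argument above gives the exponent $1/2$. We now show that the drop to $1/4$ is unavoidable in general.

### 3.1 Main Results

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $\epsilon\in(0,1/2)$ and every sufficiently large power $n$ of $4$, some nonzero symmetric $T^\star\in\mathbb R^{n\times n\times n}$ has the following properties:*

1. *$\|T^\star\|_*\le n^{1/2+\epsilon}\|T^\star\|_F$;*
2. *there is a run of at most $n^2$ steps from $T^\star$, each a local minimizer of (1) with positive definite Hessian;*
3. *every continuation of this run by at most $n^{2-\epsilon}$ steps leaves a residual of Frobenius norm at least $c\|T^\star\|_F$.*

**Corollary 2.** *No bound $\|T_k\|_F\le C(1+\Theta_k)^{-\alpha}\|T^\star\|_*$ with $\alpha>1/4$ and $C$ independent of $n$ holds for all runs of local minimizers.*

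*Proof.* Continue the run of Theorem 2 by $\lfloor n^{2-\epsilon}\rfloor$ global minimizers. Then $1+\Theta_k\ge n^{2-\epsilon}$, while $\|T_k\|_F\ge cn^{-1/2-\epsilon}\|T^\star\|_*$. Take $\epsilon$ small and let $n\to\infty$. ∎

For a nonsymmetric tensor of order $d$, a step subtracts $\lambda x^1\otimes\cdots\otimes x^d$, where the $x^\mu$ are unit vectors and contracting the residual with all but $x^\mu$ gives $\lambda x^\mu$. The norms and $\Theta_k$ are defined as before. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

**Theorem 3.** *Fix $d\ge3$. Every such run from $T^\star\in(\mathbb R^n)^{\otimes d}$ satisfies*

$$
\|T_k\|_F\le C_d(1+\Theta_k)^{-1/(2d-2)}\|T^\star\|_*.
$$

*The exponent is optimal. For infinitely many $n$, there is a nonzero $T^\star$ of rank $\tilde O(n)$ with $\|T^\star\|_*=\tilde O(\sqrt n)\|T^\star\|_F$, and a run of strict local minimizers after which $\tilde\Omega(n^{d-1})$ further steps are needed to bring the error below $\frac14\|T^\star\|_F$.*

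Theorem 3 is proved in Appendix B.

### 3.2 Proof of Theorem 2

We find almost $n^2$ unit vectors whose cubes are nearly orthogonal, yet sum to a sparse tensor of small nuclear norm. Removing a random subset of the cubes destroys this cancellation. A small correction to the input makes every removal an exact local minimizer.

Throughout, $\epsilon$ is fixed and $n\to\infty$. "With high probability" means with probability $1-o(1)$. Orthonormal bases are *mutually unbiased* if $\langle u,v\rangle^2=1/n$ whenever $u$ and $v$ belong to different bases. Let $\mathcal U$ be an ordered union of such bases, and write $W_S=\sum_{u\in S}u^{\otimes3}$. We call $S\subseteq\mathcal U$ *balanced* if, uniformly over its initial segments $S'$ (including $S$ itself),

$$
\Big|\sum_{u\in S'}u\Big|=O(\sqrt n\log^2n),\qquad \max_{v\in\mathcal U}\|W_{S'}\|_v=o(1).
$$

We need four key lemmas, proved in Appendix A.

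**Lemma 1** (A sparse sum of cubes). *For some $L\asymp n^{\epsilon/2}$, there is a union $\mathcal U$ of mutually unbiased bases with $K=n^2/(2L)$ elements, ordered basis by basis, such that $\mathcal U$ is balanced, $\sum_{u\in\mathcal U}u=0$, and $\|W_{\mathcal U}\|_*=O(n^{3/2})$.*

Fix this $\mathcal U$.

**Lemma 2** (Balanced sampling). *Fix $\delta\in(0,1/2]$ and a balanced set $(u_1,\dots,u_N)$. There are random $\xi_j\in\{0,1\}$ with*

$$
p_j\doteq\mathbb P(\xi_j=1\mid\xi_1,\dots,\xi_{j-1})\in[\delta/2,3\delta/2]
$$

*such that $\{u_j:\xi_j=1\}$ is balanced with high probability. For any deterministic symmetric matrices $A_j$ of size at most $n^3$, with high probability*

$$
\Big\|\sum_j(\xi_j-\delta)A_j\Big\|\le2\log^2n\,\Big\|\sum_jA_j^2\Big\|^{1/2}. \tag{7}
$$

**Lemma 3** (Interpolation). *There are a balanced set $(u_1,\dots,u_N)$ with $N\ge K/200$ and linear maps $\mathcal E_j$ from vectors to symmetric tensors with the following property. Whenever $\max_j|b_j|\le\phi$, the tensor $E=\sum_j\mathcal E_jb_j$ satisfies*

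- *(a) $E(u_j,u_j)=b_j$ for all $j$;*
- *(b) $\|E\|_F=O(\phi\sqrt K)$ and $\|E\|_*=O(\phi K)$;*
- *(c) for each $v\in\mathcal U$, the matrices $A_j=P_v(\mathcal E_jb_j)(v)P_v$ obey $\|\sum_jA_j^2\|=O(\phi^2n/L)$.*

**Lemma 4** (Random sums). *Fix $d$. Let $x_j^\mu\in\mathbb R^n$, for $j\le N\le n^d$ and $\mu\le d$, be deterministic unit vectors. Suppose that $\sum_j\prod_{\mu\ne\nu}\langle x_j^\mu,y^\mu\rangle^2\le2$ for every $\nu$ and all unit vectors $y^\mu$. If $\zeta_j$ are martingale differences with $|\zeta_j|\le1$, then with high probability $\|\sum_j\zeta_jx_j^1\otimes\cdots\otimes x_j^d\|\le\log^2n$.*

We also use the matrix Freedman inequality (Tropp 2011) in the following form. Let $\zeta_j$ be martingale differences with $|\zeta_j|\le1$. Let $A_j$ be predictable symmetric matrices of size at most $n^3$, with $\|\sum_jA_j^2\|\le\sigma^2$ almost surely. Then

$$
\mathbb P\Big(\Big\|\sum_j\zeta_jA_j\Big\|>t\sigma\Big)\le2n^3\exp\Big(-\frac{t^2/2}{1+t/3}\Big). \tag{8}
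$$

We always take $t=\log^2n$, which permits union bounds over polynomially many events.

Finally, we record some standard consequences of unbiasedness. For unit $x$ and traceless symmetric matrices $X$,

$$
\sum_{u\in\mathcal U}\langle u,x\rangle^2=\frac Kn,\qquad\sum_{u\in\mathcal U}(u^\top Xu)^2\le\|X\|_F^2,\qquad\sum_{u\in\mathcal U}\langle u,x\rangle^4\le2. \tag{9}
$$

The second is Bessel's inequality, because traceless matrices that are diagonal in different bases are orthogonal. The third follows by taking $X=xx^\top-I/n$. Moreover $\langle u,v\rangle^3=\langle u,v\rangle/n$ for $u\ne v$. So the Gram matrix $\Gamma_3$ of the cubes satisfies

$$
\|\Gamma_3-I\|\le 1/n+K/n^2=o(1). \tag{10}
$$

**Step 1: the input.** Take $(u_1,\dots,u_N)$ from Lemma 3 and sample from it by Lemma 2 with $\delta=1/2$. Put

$$
\zeta_j=\xi_j-p_j,\qquad F_j=W_{\mathcal U}-\sum_{i<j}\xi_iu_i^{\otimes3},\qquad f_j=u_j-F_j(u_j,u_j).
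$$

Let $B$ be the basis containing $u_j$. Unbiasedness and $\sum_{u\in\mathcal U}u=0$ give

$$
f_j=\frac1n\Big(\sum_{u\in B}u+\sum_{i:\ u_i\text{ precedes }B}\xi_iu_i\Big).
$$

With high probability the sample is balanced, and then $|f_j|\le\phi\doteq n^{-1/2}\log^3n$ for all $j$. Set $b_j=f_j/(1-p_j)$ if $|f_j|\le\phi$, and $b_j=0$ otherwise. These vectors are predictable and $|b_j|\le4\phi$. Define

$$
E=\sum_j\zeta_j\mathcal E_jb_j,\qquad T^\star=W_{\mathcal U}+E.
$$

Lemma 1, Lemma 3(b) and (10) give $\|T^\star\|_*=O(n^{3/2})$ and $\|T^\star\|_F=(1+o(1))\sqrt K$. Their ratio is $O(\sqrt{nL})$, which proves part 1.

**Step 2: the run.** Subtract the cubes $u_j^{\otimes3}$ with $\xi_j=1$, in order. Just before $u_j$ is used, the residual is $F_j+E$. Since $\zeta_j=1-p_j$, Lemma 3(a) gives $E(u_j,u_j)=f_j$. Hence

$$
(F_j+E)(u_j,u_j)=u_j,
$$

which is (2) with $\lambda=1$.

Both $\mathcal U$ and the sample are balanced, so $\|F_j\|_{u_j}=o(1)$. By Lemma 3(c) and (8), with high probability $\|E\|_v=\tilde O(L^{-1/2})=o(1)$ for all $v\in\mathcal U$. Thus (3) holds at every step, which proves part 2.

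**Step 3: the continuation.** Let $R=T^\star-\sum_j\xi_ju_j^{\otimes3}$ be the residual, and let $Z=\sum_j\zeta_ju_j^{\otimes3}$. By (9) and Cauchy-Schwarz, Lemma 4 applies, so $\|Z\|\le\log^2n$ with high probability. Consequently

$$
|\langle Z,T^\star\rangle|\le\|Z\|\,\|T^\star\|_*=o(K).
$$

Inequality (7) with $A_j=1$ gives $\sum_j\xi_j\ge N/3$ with high probability. Since $\zeta_j\xi_j\ge\xi_j/4$, (10) yields

$$
-\langle Z,R\rangle=\sum_j\zeta_j\xi_j+o(K)\ge K/2400-o(K).
$$

Fix an outcome for which all the above events hold.

Let $R'=R-\sum_{i\le k}\lambda_ix_i^{\otimes3}$ be any continuation with $k\le K/\log^5n$. Then $\sum_i\lambda_i^2\le\|R\|_F^2\le\|T^\star\|_F^2$, so

$$
|\langle Z,R-R'\rangle|\le\|Z\|\sqrt k\,\|T^\star\|_F=o(K). \tag{11}
$$

By (10), $\|Z\|_F\le(1+o(1))\sqrt K$. Therefore $\|R'\|_F\ge|\langle Z,R'\rangle|/\|Z\|_F\ge c\|T^\star\|_F$. As $K/\log^5n\ge n^{2-\epsilon}$ for large $n$, part 3 follows. ∎

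## 4 Conclusion

Deflation by stationary points converges at a dimension-free rate on every tensor, because it never increases a singular value of an unfolding. Against the effective length of the run, the exact exponent is $1/4$ at order three, and $1/(2d-2)$ for nonsymmetric tensors of order $d$. Requiring second-order stationarity does not improve it.

Our slow runs begin with local minimizers that are not global. For runs that use only global minimizers, Theorem 1 raises the third-order exponent from $0.182\ldots$ to $1/4$, but we have not shown that $1/4$ is optimal within that smaller class.

## Appendix A: Proofs of the Key Lemmas

### A.1 Proof of Lemma 1

**The bases.** We first recall the Kerdock construction. Write $n=2q$ with $q=2^m$ and $m$ odd. Identify $\mathbb R^n$ with the complex functions on $\mathbb F_q$, under the real part of the Hermitian inner product. Let $\psi(x)=(-1)^{\operatorname{Tr}x}$.

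Let $J$ be the $0/1$ matrix of the form $\operatorname{Tr}(xy)$ in an $\mathbb F_2$-basis. Put $\omega(x)=i^{x^\top Jx}$, which does not depend on the integer lift of the coordinates of $x$. The functions $\omega_a(t)=\omega(\sqrt a\,t)$ satisfy

$$
\omega_a(s+t)=\omega_a(s)\omega_a(t)\psi(ast),\qquad\omega_a(t)^2=\psi(at^2). \tag{12}
$$

Let $u_{a,b}(t)=q^{-1/2}\omega_a(t)\psi(bt)$ and $B_a=\{u_{a,b},\,iu_{a,b}:b\in\mathbb F_q\}$. Each $B_a$ is an orthonormal basis. Its sum is $(1+i)\sqrt q$ at $t=0$ and zero elsewhere, independently of $a$.

For $a\ne a'$, the function $\varphi=q\,u_{a,b}\overline{u_{a',b'}}$ satisfies

$$
\Big|\sum_t\varphi(t)\Big|^2=\sum_{s,t}\varphi(s)\psi((a+a')st)=q.
$$

A Gaussian integer of squared modulus $2^m$, with $m$ odd, has real and imaginary parts $\pm\sqrt{q/2}$. So the bases are mutually unbiased.

**The nuclear norm.** For complex $\eta$ we have $(\operatorname{Re}\eta)^3+(\operatorname{Im}\eta)^3=\operatorname{Re}(c_1\eta^3+c_2\eta^2\bar\eta)$, where $c_1=(1+i)/4$ and $c_2=3(1-i)/4$. Apply this to $\eta=\sum_tz_t\overline{u_{a,b}(t)}$, sum over $b$, and use (12). The result is

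$$
W_{B_a}(z,z,z)=\frac1{\sqrt q}\operatorname{Re}\sum_{s,t}\Big[c_1\psi\big(a(s^2+st+t^2)\big)z_sz_tz_{s+t}+c_2\psi(ast)z_sz_t\bar z_{s+t}\Big]. \tag{13}
$$

Let $L=2^{\lceil\epsilon m/2\rceil}$ and $2^\ell=q/L$. Let $a:\mathbb F_2^\ell\to\mathbb F_q$ be an injective linear map, to be chosen, and let $\chi(y)=(-1)^{y_1}$. Define

$$
\mathcal U=\bigcup_{y\in\mathbb F_2^\ell}\chi(y)B_{a(y)}.
$$

This set has $n^2/(2L)$ elements and sum zero. By orthogonality of characters,

$$
\sum_y\chi(y)\psi(a(y)x)=(q/L)\,\mathbf 1_V(x), \tag{14}
$$

where $V\subset\mathbb F_q\setminus\{0\}$ has $L$ elements. For fixed $s$, at most $2L$ values of $t$ have $s^2+st+t^2\in V$, and at most $L$ have $st\in V$. Thus (13) expresses $W_{\mathcal U}$ through $O(qL)$ real monomials with coefficients $O(\sqrt q/L)$. Hence $\|W_{\mathcal U}\|_*=O(n^{3/2})$.

**Reduction of $\|W_{\mathcal U}\|_v$ to three matrices.** Let $v\in\mathcal U$ be a multiple of $u_{a_0,b}$, with $a_0=a(y_0)$. Its own basis contributes nothing to $P_vW_{\mathcal U}(v)P_v$. By (12) and (13), the isometry $z_t=\omega_{a_0}(t)\psi(bt)z_t'$ turns $v$ into a constant vector of modulus $q^{-1/2}$. It turns the sum of cubes over the other bases into $\pm\sum_{y\ne0}\chi(y)W_{B_{a(y)}}$.

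Contracting (13) with this constant vector gives six quadratic forms, one for each choice of factor. After a change of summation variables, each has a coefficient of modulus at most one and a matrix

$$
H_Q(s,t)=\frac1q\sum_{y\ne0}\chi(y)\psi\big(a(y)Q(s,t)\big),\qquad Q\in\{s^2+st+t^2,\ st,\ s(s+t)\}.
$$

Therefore $\max_v\|W_{\mathcal U}\|_v\le6\max_Q\|H_Q\|$.

By (14), $H_Q(s,t)=L^{-1}\mathbf 1_V(Q(s,t))-q^{-1}$. So the row and the column indexed by zero have norm at most $L^{-1/2}+q^{-1/2}$. Let $H$ be $H_Q$ with these removed. It remains to choose $a$ so that $\|H\|=o(1)$ for all three $Q$.

**The choice of $a$.** Let $a$ be a uniformly random linear map, with $H$ defined by the same character sum. The map is injective with probability at least $1-1/L$. Fix an even $\kappa>4/\epsilon$. Expanding $\operatorname{tr}(HH^\top)^{\kappa/2}$ gives

$$
\mathbb E\|H\|^\kappa\le\sum_{y^1,\dots,y^\kappa\ne0}\big|\mathbb E\,\Phi(a(y^1),\dots,a(y^\kappa))\big|,\qquad\Phi(\alpha)=q^{-\kappa}\sum_{t\in(\mathbb F_q^*)^\kappa}\psi\Big(\sum_j\alpha_jQ_j(t)\Big).
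$$

Here $Q_j(t)$ is $Q(t_j,t_{j+1})$ for odd $j$ and $Q(t_{j+1},t_j)$ for even $j$, with cyclic indices.

If $y^1,\dots,y^\kappa$ have rank $\rho$, then $\alpha=(a(y^j))_j$ is uniform on an $\mathbb F_q$-subspace $C\subseteq\mathbb F_q^\kappa$ of dimension $\rho$. So $\mathbb E\Phi(\alpha)=q^{-\rho}\Phi(C)$, where

$$
\Phi(C)\doteq\sum_{\alpha\in C}\Phi(\alpha)=q^{\rho-\kappa}\,\#\{t\in(\mathbb F_q^*)^\kappa:(Q_j(t))_j\perp C\}.
$$

We bound this quantity in three cases.

- *Some coordinate vanishes on $C$.* Relabel cyclically so that it is the last one. Choose a basis of $C$ whose last nonzero positions are distinct. The relation ending at $j<\kappa$ determines $Q_j(t)$ from $t_1,\dots,t_j$. Since $t_j\ne0$, it leaves at most two values of $t_{j+1}$. Thus $0\le\Phi(C)\le2^\kappa$.
- *$C$ is arbitrary.* Counting only the relations with $\alpha_\kappa=0$ loses at most one dimension, so $\Phi(C)\le2^\kappa q$.
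- *$\rho<\kappa/2$.* By inclusion-exclusion and the first case, the vectors $\alpha\in C$ with a zero coordinate contribute at most $4^\kappa$. For any other $\alpha$, the number $q^\kappa\Phi(\alpha)$ is the trace of a product of $\kappa$ submatrices of $q\times q$ Hadamard matrices. Hence $|\Phi(\alpha)|\le q^{1-\kappa/2}\le q^{-\rho}$, and $\Phi(C)\le4^\kappa+1$.

There are $O_\kappa((q/L)^\rho)$ tuples of rank $\rho$, and $\rho\ge1$. It follows that

$$
\mathbb E\|H\|^\kappa=O_\kappa\big(L^{-1}+qL^{-\kappa/2}\big)=o(1).
$$

By Markov's inequality, some injective $a$ gives $\max_v\|W_{\mathcal U}\|_v=o(1)$.

**The order.** Pair each basis with one of opposite sum, and order the $q/(2L)$ pairs by independent uniform times in $[0,1]$. Every initial segment then has vector sum of norm at most $2\sqrt n$.

Any subset $B'$ of one basis has $\|W_{B'}\|_v\le n^{-1/2}$. Let $S_\tau$ be the union of the pairs with time at most $\tau$. By (8), with high probability

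$$
\|W_{S_\tau}-\tau W_{\mathcal U}\|_v\le L^{-1/2}\log^2n
$$

for all $v\in\mathcal U$ and all $\tau\in n^{-3}\mathbb Z\cap[0,1]$. With high probability no two times share a cell of this grid. Every initial segment is then such an $S_\tau$ together with parts of two bases. So $\mathcal U$ is balanced for some order. ∎

### A.2 Proof of Lemma 2

We use a biased version of the walk of Alweiss, Liu, and Sawhney (2021). Let $r=\log^2n$ and $w_0=0$. Let $p_j$ be the point of $[\delta/2,3\delta/2]$ nearest to $\delta-\langle w_{j-1},u_j\rangle/r$. Draw $\xi_j$ with mean $p_j$, and set

$$
\zeta_j=\xi_j-p_j,\qquad w_j=(I-u_ju_j^\top/r)w_{j-1}+\zeta_ju_j.
$$

Fix $k$ and a unit vector $x$. Define the deterministic vectors $x_k=x$ and $x_{j-1}=(I-u_ju_j^\top/r)x_j$. Then

$$
\langle w_k,x\rangle=\sum_{j\le k}\zeta_j\langle u_j,x_j\rangle,\qquad\langle u_j,x_j\rangle^2\le r(|x_j|^2-|x_{j-1}|^2).
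$$

The squared coefficients sum to at most $r$. Azuma's inequality gives $|\langle w_k,x\rangle|\le\delta r/2$, except with probability $2e^{-\delta^2r/8}$.

Apply this for all $k$, with $x$ ranging over the $u_j$ and the coordinate vectors. On the resulting event, no $p_j$ is clipped, and

$$
w_k=\sum_{j\le k}(\xi_j-\delta)u_j,\qquad|w_k|\le r\sqrt n. \tag{15}
$$

On the same event $\zeta=(I+\Gamma/r)(\xi-\delta\mathbf 1)$, where $\Gamma$ is the strictly lower triangular part of the Gram matrix of the $u_j$. As $\Gamma+\Gamma^\top\succeq-I$, the deterministic matrix $M=(I+\Gamma/r)^{-1}$ has norm at most $2$. Thus

$$
\sum_j(\xi_j-\delta)A_j=\sum_i\zeta_iA_i',\qquad A_i'=\sum_jM_{ji}A_j,\qquad\sum_i(A_i')^2\preceq4\sum_jA_j^2.
$$

Now (8) proves (7), with failure probability smaller than any power of $1/n$.

For $v\in\mathcal U$ and $k\le N$, take $A_j=\mathbf 1_{j\le k}\langle u_j,v\rangle P_vu_ju_j^\top P_v$. A term with $u_j=v$ vanishes, so (9) gives $\|\sum_jA_j^2\|\le K/n^2\le1/L$. Apply (7) for all $v$ and $k$. Together with (15) and the balance of the original set, this shows that the sample is balanced. ∎

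### A.3 Proof of Lemma 3

Write $\operatorname{sym}$ for the average over permutations of the three indices, and let $\operatorname{tr}X=\sum_iX(e_i,e_i)$ in the standard basis. The orthogonal projection of a symmetric tensor onto the traceless ones is

$$
\Pi X=X-\tfrac3{n+2}\operatorname{sym}(I\otimes\operatorname{tr}X).
$$

If $X=\operatorname{sym}(x\otimes y\otimes z)$ with unit vectors $x,y,z$, then $|\operatorname{tr}X|\le1$. So for unit $u$,

$$
\|\Pi X\|_*\le4,\qquad|(\Pi X-X)(u,u)|\le3/n. \tag{16}
$$

**The set.** On traceless symmetric tensors define $\mathcal A_uE=E(u,u)$. Its adjoint is $\mathcal A_u^\top y=\Pi\operatorname{sym}(u\otimes u\otimes y)$. Applying (9) to each slice of $E$ gives $\sum_u|\mathcal A_uE|^2\le\|E\|_F^2$. Hence the block matrix $G=(\mathcal A_u\mathcal A_v^\top)_{u,v\in\mathcal U}$ satisfies $0\preceq G\preceq I$. By (16),

$$
G_{uv}=\tfrac13\langle u,v\rangle^2I+\tfrac23\langle u,v\rangle vu^\top+O(1/n)
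$$

in operator norm. In particular $G_{uu}\succeq(\frac13-o(1))I$.

Let $G'$ be $G$ with its diagonal blocks set to zero, so that $\|G'\|\le1$. Let $G'_v$ be its block columns. For unit $y$,

$$
|G_v'y|^2=O\Big(\sum_u\big(\langle u,y\rangle^2/n+n^{-2}\big)\Big)=O(1/L).
$$

The matrices $A_v=G_v'G_v'^\top$ therefore satisfy $\|\sum_vA_v\|\le1$ and $\|\sum_vA_v^2\|=O(1/L)$.

Apply Lemma 2 to $\mathcal U$ with $\delta=1/100$, using (7) for these matrices and for the scalars $1$. We obtain a balanced set $S=(u_1,\dots,u_N)$ with $N\ge K/200$ and

$$
\|G'_{S,S}\|^2\le\Big\|\sum_{v\in S}A_v\Big\|\le\frac1{100}+o(1).
$$

So $\mathcal A=(\mathcal A_u)_{u\in S}$ satisfies $\frac15I\preceq\mathcal A\mathcal A^\top\preceq I$. Let $\mathcal E_j$ be the blocks of $\mathcal E=\mathcal A^\top(\mathcal A\mathcal A^\top)^{-1}$. Then (a) holds.

**Part (b).** We have $E=\mathcal A^\top h$ with $|h|\le5\phi\sqrt K$. Thus $\|E\|_F\le|h|$, and (16) gives $\|E\|_*\le4\sum_j|h_j|\le20\phi K$.

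**Part (c).** Fix a unit vector $y\perp v$ and let $X_i=\operatorname{sym}(v\otimes y\otimes e_i)$. Then

$$
\sum_j|A_jy|^2\le\sum_{i,j}\langle\mathcal E_jb_j,\Pi X_i\rangle^2\le\phi^2\sum_i|\mathcal E^\top\Pi X_i|^2\le25\phi^2\sum_i\sum_{u\in\mathcal U}|(\Pi X_i)(u,u)|^2.
$$

Expanding the three terms of $X_i(u,u)$ gives

$$
\sum_i|X_i(u,u)|^2\le\tfrac13\big(n\langle u,v\rangle^2\langle u,y\rangle^2+\langle u,v\rangle^2+\langle u,y\rangle^2\big).
$$

Here $n\langle u,v\rangle^2\le1$ unless $u=v$, in which case $\langle u,y\rangle=0$. By (9), the sum over $u$ is at most $K/n$. By (16), the differences $(\Pi X_i-X_i)(u,u)$ have total squared norm at most $9K/n$. Since $K/n=n/(2L)$, part (c) follows. ∎

### A.4 Proof of Lemma 4

Let $Z$ be the random tensor and put $|y|_\nu=\max_j|\langle x_j^\nu,y\rangle|$. Change one argument at a time and use the hypothesis. Azuma's inequality then shows that $Z(y^1,\dots,y^d)$, on the product of unit balls, has subgaussian increments for the pseudometric $\sqrt2\sum_\nu|y^\nu-y'^\nu|_\nu$.

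We use two standard inequalities (Ledoux and Talagrand 1991). Dudley's inequality bounds the expected oscillation of such a process by $C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the covering number at radius $t$. The dual Sudakov inequality covers the Euclidean unit ball by $\exp(C(\mathbb E|g|_\nu/t)^2)$ balls of $|\cdot|_\nu$-radius $t$, where $g$ is a standard Gaussian vector.

Here $\mathbb E|g|_\nu=O(\sqrt{\log n})$. Since $|y|_\nu\le|y|$, a volume argument shows that $(3/t)^n$ balls also suffice for $t\le1$. Hence

$$
\mathbb E\|Z\|=O_d\Big(\int_0^{1/n}\sqrt{n\log(3/t)}\,dt+\int_{1/n}^1\frac{\sqrt{\log n}}t\,dt\Big)=O_d(\log^{3/2}n).
$$

Markov's inequality finishes the proof. ∎

## Appendix B: Proof of Theorem 3

**Upper bound.** Normalize $\|T^\star\|_*=1$. Identity (4) holds in every mode, so all one-mode unfoldings of a residual $T\neq0$ have nuclear norm at most one. Truncating $d-1$ modes as in (5) gives

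$$
a=\|T\|_F^2\le D^{d-1}\|T\|^2+\frac{d-1}{4D}.
$$

Taking $D=\lceil d/a\rceil$ yields $\|T\|^2\ge c_da^d$. Thus step $j$ increases $a^{-(d-1)}$ by at least $c_d\theta_j^2$, and the bound follows.

**The input.** Let $\mathbb G=\mathbb F_2^m$ and $q=2^m$. The set $\Lambda=\{a\in\mathbb G^d:\sum_\mu a_\mu=0\}$ has $K=q^{d-1}$ elements. By Hoeffding's inequality, there are $L=O_d(\log q)$ characters $\chi_s$ of $\mathbb G^d$ with $|L^{-1}\sum_s\chi_s(a)|\le1/d$ for all $a\ne0$. This is a small-bias family in the sense of Naor and Naor (1993). The unit vectors $\tau(a)=L^{-1/2}(\chi_s(a))_{s\le L}$ thus have pairwise inner products of size at most $1/d$. With $n=qL$, set

$$
x_a^\mu=e_{a_\mu}\otimes\tau(a)\in\mathbb R^n,\qquad X_a=x_a^1\otimes\cdots\otimes x_a^d,\qquad T^\star=\sum_{a\in\Lambda}X_a.
$$

Distinct elements of $\Lambda$ differ in at least two positions. So the $X_a$ are orthonormal, and they remain so when any one mode is deleted. In particular $\|T^\star\|_F=\sqrt K$, and the hypothesis of Lemma 4 holds by Bessel's inequality.

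The block of $T^\star$ indexed by $(s_1,\dots,s_d)$ is the array $L^{-d/2}\chi_{s_1}\cdots\chi_{s_d}\mathbf 1_\Lambda$. The indicator $\mathbf 1_\Lambda$ is an average of $q$ characters, and every character of $\mathbb G^d$ is a rank-one array of norm $q^{d/2}$. Hence $T^\star$ has rank at most $qL^d$, and $\|T^\star\|_*\le(qL)^{d/2}=\tilde O(\sqrt n)\|T^\star\|_F$.

**The run.** Let $T=X_a+Y$, where $Y$ is the sum of any subset of the other terms. Contracting $Y$ with all but one of the $x_a^\mu$ gives zero. Contracting it in all modes except $\mu$ and $\nu$ gives

$$
Y_{\mu\nu}=\sum_{a'}\langle\tau(a),\tau(a')\rangle^{d-2}x_{a'}^\mu(x_{a'}^\nu)^\top,
$$

where $a'$ runs over the terms of $Y$ that agree with $a$ outside $\{\mu,\nu\}$. Both families of vectors in this sum are orthonormal, so $\|Y_{\mu\nu}\|\le1/d$.

For $h_\mu\perp x_a^\mu$, the value of $T$ at the normalized vectors $x_a^\mu+h_\mu$ is

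$$
1-\frac12|h|^2+\sum_{\mu<\nu}h_\mu^\top Y_{\mu\nu}h_\nu+O(|h|^3)\le1-\frac{|h|^2}{2d}+O(|h|^3).
$$

Therefore $X_a$ is a strict local minimizer of the distance to $T$ among rank-one tensors.

Draw independent uniform signs $\zeta_a$, and subtract the terms with $\zeta_a=-1$ one at a time. Call the residual $R$, and let $Z=\sum_a\zeta_aX_a$. With high probability $\langle Z,R\rangle\ge K/3$, and $\|Z\|\le\log^2n$ by Lemma 4. As in (11), any continuation by at most $K/\log^5n$ steps changes this inner product by $o(K)$. Since $\|Z\|_F=\sqrt K$, its residual has norm at least $\frac14\sqrt K$. Continuing with global minimizers, as in Corollary 2, shows that the exponent $1/(2d-2)$ cannot be increased. ∎
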